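# The Oracle Complexity of Minimizing a Product of Positive Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many oracle calls are needed to minimize a product of $p\ge2$ positive convex functions with small relative error $\varepsilon$. The feasible region is a known convex body in $R^n$, $n\ge p$, and the factors are examined by a local oracle at feasible points. For two factors with values in $[1,B]$, $B\ge2$, the answer is $\Theta(n\varepsilon^{-1/2}\ln B)$, without the factor $\ln(1/\varepsilon)$ that appears in convex programming. For fixed $p$ and $q$, a region of diameter at most 1, and factors with values in $[1,2]$ whose $q$-th derivatives are $L$-Lipschitz, $L\ge1$, the answer is $\Theta(\varepsilon^{-(p-1)/2}\min\{n,(L/\varepsilon)^{2/(3q+1)}\})$. When $q\ge2$ this requires $n\ge C\ln(1/\varepsilon)$. The lower bounds hold for randomized algorithms, even if all factors but one are affine. The upper bounds are attained by deterministic algorithms.

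**Keywords:** Global optimization, convex multiplicative programming, oracle complexity, lower bound, cutting plane method

## 1 Introduction

Consider the convex multiplicative program

$$(P)\qquad \begin{cases}\text{global}\min & \phi(x)=f_1(x)\cdots f_p(x)\\ \text{s.t.} & x\in D,\end{cases}$$

where $p\ge2$, the set $D\subset R^n$ is compact and convex with nonempty interior, and the $f_i$ are positive, convex and Lipschitz on $D$. Write $f=(f_1,\dots,f_p)$. A point $x\in D$ is an *$\varepsilon$-solution* if $\phi(x)\le(1+\varepsilon)\min_D\phi$.

An algorithm knows $D$ and learns about $f$ by calling an oracle at points of $D$. The oracle is *local* if its answer at $x$ depends only on the germ of $f$ at $x$, that is, on the values of $f$ in arbitrarily small neighborhoods of $x$ in $D$. We count oracle calls only, and consider two classes of instances.

- $\mathcal F(n,p,B)$ consists of the instances with $1\le f_i\le B$ on $D$.
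- $\mathcal F_q(n,p,L)$, for an integer $q\ge0$, consists of the instances in $\mathcal F(n,p,2)$ for which $D$ has Euclidean diameter at most 1 and the $q$-th derivative of each $f_i$ is $L$-Lipschitz in the operator norm.

A class *needs* $T$ calls if every randomized algorithm, with any local oracle, that finds an $\varepsilon$-solution of each instance with probability at least $2/3$ makes at least $T$ calls in the worst case.

Many methods for $(P)$ work in a space of dimension about $p$ and solve a sequence of convex programs in $R^n$. Examples are those of Konno and Kuno [15], Kuno, Yajima and Konno [17], Jaumard, Meyer and Tuy [13], and Benson [3]. For $p=2$, Wu, Gao and Ouyang [24] give a branch and bound method that minimizes one weighted sum of $f_1$ and $f_2$ per iteration. They give no rate of convergence. With two linear factors the problem is NP-hard [20] and has fully polynomial approximation schemes [10, 14]. The number of subproblems, about $\varepsilon^{-1/2}$ per nonconvex direction, is familiar from Rote [22] and Vavasis [23]; see also [8]. Such counts charge one unit per subproblem. They do not say whether neighboring subproblems can share their work, as they do under strong convexity and smoothness [4].

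For a single convex program the cost is known. It is $\Theta(n\ln(1/\varepsilon))$ for bounded functions [21, 5], and of order $(L/\varepsilon)^{2/(3q+1)}$ for deterministic methods in high dimension [21, 1, 6, 16]. For randomized lower bounds of higher order see [9, 19]. With two factors in $[1,2]$, standard arguments thus leave a gap between $n\ln(1/\varepsilon)+\varepsilon^{-1/2}$ and $n\varepsilon^{-1/2}\ln(1/\varepsilon)$. The closest earlier result that we know is the transfer theorem of Basu, Jiang, Kerger and Molinaro [2] for mixed-integer convex programs, which places separate hard convex programs over different integer points. It concerns deterministic algorithms, and its separation comes from integrality.

This article closes the gap. For $n\ge p$, $B\ge2$ and $\varepsilon\le c/p$, the complexity of $\mathcal F(n,p,B)$ is

$$n\cdot\Big(\Theta\big(\sqrt{p/\varepsilon}\,\ln B\big)\Big)^{p-1}$$

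with absolute constants (Theorem 8). Theorem 9 gives the sharp bound for $\mathcal F_q(n,p,L)$ under the restrictions stated in the abstract. The lower bounds limit every refinement of [24] that reaches the factors through the oracle, whatever branching rule, warm start or inexact solver it uses.

Section 2 proves a lower bound for an auxiliary search problem. Section 3 encodes that problem in $(P)$. Section 4 gives the algorithms. Section 5 proves the main theorems, and Section 6 contains concluding remarks.

## 2 Auxiliary convex search problem

We construct $K$ random convex functions of $m$ variables, exactly one of which takes small values. We then show that finding a small value takes order $Km$ queries. Smoothed maxima of signed coordinates are a classical source of lower bounds [21, 12], and smoothing by a product kernel also appears in [19].

Fix integers $K,m\ge1$ and $q\ge0$. Put $U=[-1,1]^m$, $\theta=1/(8m)$ and $\nu=\theta/(3q+3)$. Let $Z$ be the sum of $q+1$ independent random vectors with density

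$$\kappa(z)=\prod_{i=1}^m\frac1\nu\cos^2\frac{\pi z_i}{2\nu},\qquad z\in[-\nu,\nu]^m.$$

Then $EZ=0$ and $\|Z\|_\infty\le\theta/3$.

Choose signs $s_{ki}\in\{-1,1\}$, offsets $o_{ki}\in[0,4]$ and an index $k^*\in\{1,\dots,K\}$, all uniformly and independently. Put $l_{k^*}=-3/4$, and $l_k=-1/4$ for $k\ne k^*$. For $u\in R^m$ define

$$X_{ki}(u)=s_{ki}u_i-o_{ki},\qquad M_k(u)=\max_{1\le i\le m}X_{ki}(u),\qquad h_k(u)=\max\{l_k,M_k(u)\},$$

$$g_k(u)=\tfrac38+\tfrac12E_Z\,h_k(u+Z).$$

**Theorem 1** The functions $g_k$ are convex and of class $C^{q+1}$, and they satisfy:

(a) $0\le g_k\le1$ on $U$, and $\min_Ug_{k^*}=0$;

(b) if $g_k(u)<1/4$, then $k=k^*$ and $M_k(u)<-1/4$;

(c) $\|\nabla^jg_k\|\le C_q\,m^{j-1}$ for $1\le j\le q+1$.

**Proof** Convexity is clear. For $u\in U$ we have $-3/4\le h_k(u+Z)\le25/24$. At $u=-(s_{k^*i})_i$ we have $h_{k^*}(u+Z)=-3/4$. This proves (a). Part (b) follows from Jensen's inequality $h_k(u)\le E_Zh_k(u+Z)$.

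The density $\kappa$, extended by zero, is of class $C^1$. Under $\kappa$, the variables $\partial_i\ln\kappa$ are independent, with mean 0 and variance $(\pi/\nu)^2$. Hence $\int|\partial_e\kappa|\le\pi/\nu$ for every unit vector $e$. To take $j$ directional derivatives of $h_k*\kappa*\cdots*\kappa$, put one on the 1-Lipschitz function $h_k$ and the others on different copies of $\kappa$. The result is continuous and bounded by $(\pi/\nu)^{j-1}$. □

A *search algorithm* chooses pairs $(k,u)$ with $u\in U$ adaptively. After each choice it is told the germ of $g_k$ at $u$. It succeeds if $g_k(u)<1/4$ for some chosen pair.

**Theorem 2** A randomized search algorithm that makes $T$ queries succeeds with probability at most $68T/(Km)$.

**Proof** Fix the random choices of the algorithm, and extend it arbitrarily so that it makes $T$ queries on every sequence of answers.

The germ of $g_k$ at $u$ depends only on the values of $h_k$ on the cube $\|u'-u\|_\infty<\theta/2$. On this cube each piece $X_{ki}$ differs from its value at $u$ by less than $\theta/2$. Therefore:

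(i) a piece with $X_{ki}(u)<h_k(u)-\theta$ can be omitted without changing the germ;

(ii) if $M_k(u)>-1/8$, the germ is the same for both possible values of $l_k$.

Say that a query $(k,u)$ *opens* $k$ if $M_k(u)\le-1/8$. The *null run* is the run in which all $l_k$ are set to $-1/4$. Denote its queries by $(k_\tau,u_\tau)$, $1\le\tau\le T$, and let $O_k$ be the event that it opens $k$. By (ii), the actual run and the null run make the same queries up to and including the first that opens $k^*$. A successful query opens $k^*$ by Theorem 1(b), and the null run is independent of $k^*$. So

$$\Pr(\text{success})\le\frac1K\sum_k\Pr(O_k).\tag{1}$$

Fix $(k,i)$. The *reduced run* is the null run with $o_{ki}$ replaced by 4. Denote its queries by $(k'_\tau,u'_\tau)$, and put

$$\rho_\tau=\max\{-1/4,\ \max_{j\ne i}X_{kj}(u'_\tau)\}.$$

By (i), the reduced run and the numbers $\rho_\tau$ do not depend on $(s_{ki},o_{ki})$. Call $\tau$ a *hit* if $k'_\tau=k$ and $X_{ki}(u'_\tau)\ge\rho_\tau-\theta$, where $X_{ki}$ has its true offset. Let $H_{ki}$ be the event that there is a hit. By (i), the null and reduced runs make the same queries up to and including the first hit, and coincide if there is none.

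*Opening makes a hit likely.* Let $O'$ be the event that $k'_\tau=k$ and $\rho_\tau\le-1/8$ for some $\tau$. Condition on all data except $(s_{ki},o_{ki})$, and suppose that such a $\tau$ exists. With probability at least $\frac12\cdot\frac1{32}$ we have $s_{ki}(u'_\tau)_i\ge0$ and $o_{ki}\le1/8$, and then $\tau$ is a hit. Thus $\Pr(O')\le64\Pr(H_{ki}\cap O')$. If $O_k$ occurs and there is no hit, the two runs coincide and $O'$ occurs. Hence

$$\Pr(O_k)\le\Pr(O')+\Pr(H_{ki}\setminus O')\le64\Pr(H_{ki}).\tag{2}$$

*Few pairs have a hit.* If $o_{ki}>2$, there is no hit. This event has probability $1/2$ and is independent of the reduced run, so

$$\Pr(k'_\tau=k)\le2\Pr(k_\tau=k).\tag{3}$$

At the first hit $\tau$ there are two cases. If $X_{ki}(u'_\tau)>\rho_\tau$, then $k_\tau=k$ and $X_{ki}$ is the unique largest piece of $h_k$ at $u_\tau$. For any fixed data, this happens for at most $T$ pairs $(k,i)$, one for each query of the null run.

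Otherwise $o_{ki}$ lies in an interval of length $\theta$ that is determined by $\tau$ and the other data. The density of $o_{ki}$ is $1/4$. By (3), this case has probability at most

$$\frac\theta4\sum_\tau\Pr(k'_\tau=k)\le\frac\theta2\sum_\tau\Pr(k_\tau=k).$$

Summing over $(k,i)$ gives

$$\sum_{k,i}\Pr(H_{ki})\le T+\frac{m\theta}2T=\frac{17}{16}T.$$

By (2), $m\sum_k\Pr(O_k)\le68T$. The theorem now follows from (1). □

Suppose that an instance of $(P)$ with a fixed region $D$ is built from $g_1,\dots,g_K$. We say that it *encodes* the search problem if there is a fixed map $x\mapsto(k(x),u(x))$ on $D$ with two properties.

**(E1)** The germ of $f$ at $x$ is determined by $x$ and the germ of $g_{k(x)}$ at $u(x)$.

**(E2)** Every $\varepsilon$-solution $x$ satisfies $g_{k(x)}(u(x))<1/4$.

An algorithm for $(P)$ with $T$ calls then yields a search algorithm with $T+1$ queries, the last of which comes from its output. Theorem 2 gives the following.

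**Deduction 1** A class that contains such encoding instances for all values of the random data needs $Km/102-1$ calls.

## 3 Hard instances in the outcome space

Put $r=p-1$ and $\omega(t)=1/(t_1\cdots t_r)$ for $t\in R^r$, $t>0$. The graph of $\omega$ is the surface on which the product of the $p$ outcomes equals 1. We have

$$\nabla^2\omega(t)[\zeta,\zeta]=\omega(t)\Big(\sum_i\frac{\zeta_i^2}{t_i^2}+\Big(\sum_i\frac{\zeta_i}{t_i}\Big)^2\Big)\ge\omega(t)\sum_i\frac{\zeta_i^2}{t_i^2}.\tag{4}$$

This curvature leaves room to hide one function $g_k$ in each patch of width about $\sqrt\varepsilon$. Below, $|\cdot|$ is the Euclidean norm and $a_+=\max\{a,0\}$. Logarithms and exponentials of vectors are taken coordinatewise.

### 3.1 Encoding by disjoint cells

Let $\delta=28\sqrt\varepsilon$ and assume $\delta\sqrt r\le1/100$. Take points $a^1,\dots,a^K\in R^r$ at mutual distances at least $5\delta$, and put

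$$c^k=\exp a^k,\qquad v^k(t)=\frac1\delta\Big(\frac{t_i}{c^k_i}-1\Big)_{i=1}^r,\qquad E_k=\{t: |v^k(t)|\le1\}.$$

For $t\in E_k$ we have $|\ln t-a^k|\le2\delta$. So the cells $E_k$ are disjoint, and

$$e^{-1/50}\le\omega(t)/\omega(c^k)\le e^{1/50}\qquad(t\in E_k).\tag{5}$$

For $u\in U$ define

$$\Gamma_k(v,u)=(g_k(u)-|v|^2)_+^2-(1-|v|^2)_+^2,$$

$$F(t,u)=\omega(t)+\frac{\delta^2}{24}\sum_k\omega(c^k)\,\Gamma_k(v^k(t),u).\tag{6}$$

Note that $-1\le\Gamma_k\le0$, and that $\Gamma_k=0$ for $|v|\ge1$.

**Theorem 3** Let $Q$ be a convex body in the open positive orthant that contains the cells. Then $F$ is convex on $D=Q\times U$, and the instance $f=(t_1,\dots,t_r,F)$ encodes the search problem.

**Proof** Since $g_k\le1$ on $U$,

$$(g_k(u)-|v|^2)_+^2+2|v|^2=\max_{0\le\lambda\le1}\big\{2\lambda g_k(u)+2(1-\lambda)|v|^2-\lambda^2\big\},$$

which is jointly convex. The function $4|v|^2-(1-|v|^2)_+^2$ is of class $C^1$ and has a positive semidefinite Hessian off the unit sphere, so it is convex too. Hence $\Gamma_k+6|v|^2$ is convex.

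By (4) and (5), the Hessian of $\omega$ in the variables $v=v^k(t)$ exceeds $\frac12\delta^2\omega(c^k)I$ near $E_k$. So $\omega-\frac14\delta^2\omega(c^k)|v|^2$ is convex there. Adding $\frac{\delta^2}{24}\omega(c^k)(\Gamma_k+6|v|^2)$ gives $F$. Off the cells, $F=\omega$. Thus $F$ is locally convex on $D$, and therefore convex.

For $x=(t,u)$, let $u(x)=u$, and let $k(x)$ be the index of the cell containing $t$, or 1 if there is none. Then (E1) holds because the cells are compact and disjoint.

We have $\phi=F/\omega$. At $t=c^{k^*}$ and a zero of $g_{k^*}$, this equals $1-\delta^2/24$. So an $\varepsilon$-solution has $\phi\le1-\delta^2/24+\varepsilon$. Off the cells, $\phi=1$.

Suppose that $t\in E_k$ and $g_k(u)\ge1/4$. The function $(1/4-a)_+^2-(1-a)_+^2$ is nondecreasing in $a\ge0$, so $\Gamma_k\ge-15/16$. By (5),

$$\phi\ge1-\frac{15}{16}e^{1/50}\frac{\delta^2}{24}>1-\frac{\delta^2}{24}+\frac{\delta^2}{768}>1-\frac{\delta^2}{24}+\varepsilon.$$

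This proves (E2). □

### 3.2 Encoding by the vertices of a polytope

Cells of width $\sqrt\varepsilon$ are too narrow when the second derivatives must be Lipschitz. We therefore add a few variables in which the $K$ locations are a constant distance apart.

Let $\beta>0$ satisfy $(1+\beta)^{r+2}\le4/3$, and now put $\delta=8^{q+2}\sqrt\varepsilon$. Take $K\ge2$ points $c^k\in[1,1+\beta]^r$ at mutual distances at least $2\delta$. Take unit vectors $z^1,\dots,z^K$ in dimension $\lceil16\ln K\rceil$ with $\langle z^j,z^k\rangle\le1/2$ for $j\ne k$. They exist because, for normalized random sign vectors, each pair fails with probability at most $K^{-2}$ by Hoeffding's inequality.

Let $\Pi$ be the convex hull of the points $(c^k,\omega(c^k),z^k)$. For $(t,y,z)\in\Pi$ and $u\in U$ put

$$\sigma_k=6(1-\langle z^k,z\rangle),\qquad F=y+\delta^2\sum_k(g_k(u)-\sigma_k)_+^{q+2}.\tag{7}$$

We regard $D=\Pi\times U$ as a convex body in its affine hull.

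**Theorem 4** The function (7) is convex on $D$, and the instance $f=(t_1,\dots,t_r,F)$ encodes the search problem.

**Proof** Each term of the sum is a nondecreasing convex function of a convex function, so $F$ is convex.

Write $(t,y,z)$ as a convex combination of the points defining $\Pi$, with coefficients $\lambda_j$. Then

$$3(1-\lambda_k)\le\sigma_k\le12(1-\lambda_k).$$

Thus $\sigma_k\le1$ forces $\lambda_k\ge2/3$, and the compact sets $\{x\in D:\sigma_k\le1\}$ are disjoint. The $k$-th term of the sum vanishes outside the $k$-th set. Let $k(x)$ be the index of the set containing $x$, or 1 if there is none, and let $u(x)=u$. This gives (E1).

On $[1,1+\beta]^r$ we have $\omega\le1$, and $\nabla^2\omega\succeq\frac12I$ by (4). Let $c^k$ be a point nearest to $t$ among the $c^j$. All the others are at distance at least $\delta$ from $t$, so

$$y-\omega(t)\ge\frac14\sum_j\lambda_j|c^j-t|^2\ge\frac{\delta^2}4(1-\lambda_k)\ge\frac{\delta^2}{48}\sigma_k.$$

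It follows that

$$\phi-1\ge F-\omega(t)\ge\delta^2\Big(\frac{\sigma_k}{48}+(g_k(u)-\sigma_k)_+^{q+2}\Big).$$

At the vertex $k^*$ and a zero of $g_{k^*}$ we have $\phi=1$. By the choice of $\delta$, an $\varepsilon$-solution therefore has $\sigma_k<1/8$ and $g_k(u)-\sigma_k<1/8$. So $k=k(x)$ and (E2) holds. □

## 4 Algorithm and its complexity

Like the method of [24], our algorithm certifies optimality by lower bounds on weighted sums of the factors. It moves through the weights in small steps and keeps all its cuts. One volume argument then pays for all the weights together.

### 4.1 A route through the weights

Let $B\ge2$ and $0<\varepsilon\le1$. Put $G(w)=(w_1\cdots w_p)^{1/p}$ and $\psi=\phi^{1/p}$. The arithmetic-geometric mean inequality gives

$$\tfrac1p\,w^Tf(x)\ge G(w)\psi(x)\qquad(w>0).\tag{8}$$

Put $\eta=\frac12\sqrt{\varepsilon/p}$ and $b^*=(1-3\eta^2)^{1/p}$, and let $\mathbf 1$ be the vector of ones. Define

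$$W=\Big\{\exp(\eta a): a\in\mathbb Z^p,\ \sum_ia_i=0,\ |a_i|\le\lceil\eta^{-1}\ln B\rceil\text{ for }i<p\Big\}.$$

Then $G=1$ on $W$, and $|W|\le(8\sqrt{p/\varepsilon}\,\ln B)^{p-1}$.

**Theorem 5** (a) For every instance in $\mathcal F(n,p,B)$ and every $x\in D$, some $w\in W$ satisfies $\frac1pw^Tf(x)\le\psi(x)\cosh\eta$.

(b) There is a sequence $(w^j,b_j)\in W\times[0,1)$, $0\le j\le N$, with $N\le2|W|+O(\ln(p/\varepsilon))$, $w^0=w^N=\mathbf 1$ and $b_0=0$. It contains $(w,b^*)$ for every $w\in W$, and for $j<N$ it satisfies

$$2w^{j+1}-w^j>0,\qquad0\le2b_{j+1}-b_j<G(2w^{j+1}-w^j).\tag{9}$$

**Proof** (a) The numbers $\eta^{-1}\ln(\psi(x)/f_i(x))$ have sum zero and absolute values at most $\eta^{-1}\ln B$. Round each of them up or down, keeping the sum zero. This gives $w\in W$ with $w_if_i(x)=\psi(x)e^{\zeta_i}$, where $|\zeta_i|\le\eta$ and $\sum\zeta_i=0$. Now average the inequalities $e^{\zeta_i}\le\cosh\eta+(\zeta_i/\eta)\sinh\eta$.

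(b) Begin with $w^j=\mathbf 1$ and $b_j=\min\{b^*,1-(2/3)^j\}$. These steps satisfy (9). They reach $b^*$ after $O(\ln(p/\varepsilon))$ steps, since $1-b^*\ge3\eta^2/p$.

Join two weights if one arises from the other by multiplying one coordinate by $e^\eta$ and another by $e^{-\eta}$. This graph on $W$ is connected, so it has a closed walk of length at most $2|W|$ from $\mathbf 1$ through all its vertices. Follow this walk with $b_j=b^*$. Since $\eta^2\le1/8$, we have $2e^{-\eta}>1$ and

$$G(2w^{j+1}-w^j)^p=(2e^\eta-1)(2e^{-\eta}-1)=5-4\cosh\eta>1-3\eta^2.$$

So (9) holds for these steps too. □

### 4.2 The cutting plane algorithm

The algorithm keeps the least value $\gamma$ of $\psi$ found so far, and convex minorants $\hat f_i\le f_i$. Put $d=n+p+1$. In $R^d$ define a convex cone and linear functions by

$$\mathcal C=\{\tau(1,x,y):\tau>0,\ x\in D,\ y\ge\hat f(x)\},\qquad \xi_j(\tau,X,Y)=\tfrac1p(w^j)^TY-b_j\gamma\tau.$$

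Both always refer to the current $\hat f$ and $\gamma$.

**Algorithm 1**

*step 1* Call the oracle at an interior point $x$ of $D$. Set $\gamma\leftarrow\psi(x)$, $\hat f_i\leftarrow1$ for all $i$, and $j\leftarrow0$.

*step 2* If $4\xi_{j+1}\ge\xi_j$ on $\mathcal C$, go to step 4.

*step 3* Let $\bar z=\bar\tau(1,\bar x,\bar y)$ be the centroid of

$$S=\{z\in\mathcal C:\ \xi_j(z)\le1,\ 2\xi_{j+1}(z)\le\xi_j(z)\}.$$

Obtain the value and a subgradient of every $f_i$ at $\bar x$. Replace $\hat f_i$ by its maximum with the resulting linearization, and set $\gamma\leftarrow\min\{\gamma,\psi(\bar x)\}$. Go to step 2.

*step 4* Set $j\leftarrow j+1$. If $j=N$, stop and return the best point found. Otherwise go to step 2.

### 4.3 Complexity proof

We use Grünbaum's theorem [11]: a closed half-space containing the centroid of a convex body contains at least the fraction $1/e$ of its volume. Consequently a convex subset that misses the centroid has at most the fraction $1-1/e$ of the volume.

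**Theorem 6** On $\mathcal F(n,p,B)$, Algorithm 1 returns an $\varepsilon$-solution after at most $1+5dN+3d\ln B$ calls.

**Proof** Call the part of the run with a given value of $j$ *stage $j$*. As the run proceeds, $\mathcal C$ shrinks and $\gamma$ decreases. So at each point of $\mathcal C$, the values of $\xi_j$ and, by (9), of $2\xi_{j+1}-\xi_j$ can only increase. The function $\xi_0$ never changes. By induction and step 2, from the start of stage $j$ onward,

$$\xi_j\ge4^{-j}\xi_0>0\quad\text{on }\mathcal C.\tag{10}$$

Hence $\{z\in\mathcal C:\xi_j(z)\le1\}$ is bounded. Let $V_j$ be its volume at the start of stage $j$, or at termination if $j=N$.

*Each call shrinks $S$.* After a call, the new set $S$ is a convex subset of the old one. Suppose that $\bar z$ lies in the new cone. Then $\bar y\ge f(\bar x)$, and (8) and (9) give

$$\tfrac1p(2w^{j+1}-w^j)^T\bar y\ge G(2w^{j+1}-w^j)\,\psi(\bar x)>(2b_{j+1}-b_j)\gamma$$

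for the new $\gamma$. This says that $2\xi_{j+1}(\bar z)>\xi_j(\bar z)$. So the new set $S$ never contains $\bar z$. After $I$ calls in stage $j$, therefore,

$$\operatorname{vol}S\le(1-1/e)^IV_j.\tag{11}$$

*While the test fails, $S$ is large.* Put

$$A=\{z\in\mathcal C:\ \xi_j(z)\le4,\ \xi_{j+1}(z)\le1\}.$$

If the test in step 2 fails, there is $z^0\in\mathcal C$ with $\xi_j(z^0)=1/2$ and $\xi_{j+1}(z^0)<1/8$. For $z\in A$, the point $z^0+z/8$ lies in $\mathcal C$. At this point $\xi_j\le1$ and, by (10), $2\xi_{j+1}-\xi_j\le-\frac14+\frac28=0$. Thus $z^0+A/8\subset S$, and

$$\operatorname{vol}A\le8^d\operatorname{vol}S.\tag{12}$$

Since $\hat f\le B\mathbf 1$, the set $A$ contains a fixed set of positive volume throughout the stage. So the centroid in step 3 exists, and by (11) and (12) the stage ends.

*Counting the calls.* Let $I_j$ be the number of calls in stage $j$. When the stage ends, the test gives $\{z\in\mathcal C:\xi_{j+1}(z)\le1\}\subset A$. The set $A$ only shrinks during the stage. Applying (11) and (12) just before the last call, we obtain

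$$V_{j+1}\le8^d(1-1/e)^{I_j-1}V_j.\tag{13}$$

If $I_j=0$, then $V_{j+1}\le4^dV_j$, so (13) still holds.

The map $(\tau,X,Y)\mapsto(\tau/B,X/B,Y)$ sends the set defining $V_0$ into the set defining $V_N$, because $\hat f\le B\mathbf 1$ and $\xi_N\le\xi_0$ for $\tau>0$. Hence $V_N\ge B^{-n-1}V_0$. Multiplying the inequalities (13) gives

$$\sum_jI_j\le N+\frac{dN\ln8+(n+1)\ln B}{-\ln(1-1/e)}\le5dN+3d\ln B.$$

*Accuracy.* Let $x^*$ be optimal, and take $w$ for $x^*$ from Theorem 5(a). The pair $(w,b^*)$ occurs in the sequence, and $(1,x^*,f(x^*))\in\mathcal C$. So (10) gives $b^*\gamma<\psi(x^*)\cosh\eta$ at termination. Therefore

$$\frac{\gamma^p}{\phi(x^*)}\le\frac{e^{p\eta^2/2}}{1-3\eta^2}\le\frac{e^{\varepsilon/8}}{1-3\varepsilon/8}\le\frac1{1-\varepsilon/2}\le1+\varepsilon.\qquad\square$$

### 4.4 A bound independent of the dimension

In high dimension the weighted sums can be minimized separately. The rate needed for one sum is known [21, 6, 16]. We include a short proof because our calls must stay in $D$. It uses the ideas of accelerated level methods [18] and of steps of fixed radius [7]. The oracle returns values and derivatives up to order $q$. For $q=0$ it returns values and subgradients of norm at most $L$.

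**Theorem 7** For fixed $p$ and $q$, $L\ge1$ and $0<\varepsilon\le1$, a deterministic algorithm finds an $\varepsilon$-solution on $\mathcal F_q(n,p,L)$ with $O(\varepsilon^{-(p-1)/2}(L/\varepsilon)^{2/(3q+1)})$ calls.

**Proof** Take $B=2$. For each $w\in W$, minimize $F=\frac1pw^Tf$ with absolute error $\eta^2$, and return the resulting point with the least $\phi$. By (8), Theorem 5(a) and $\psi\ge1$, its ratio to the optimum is at most $(1+2\eta^2)^p\le1+\varepsilon$. It remains to bound the cost for one $w$.

Choose $\Lambda=O(L)$ such that $0\le F\le\Lambda$ and the $q$-th derivative of $F$ is $\Lambda$-Lipschitz. For $q=0$, let $\Lambda$ also bound the subgradients. We work in phases, beginning with the lower bound 0. A phase starts with a point $x\in D$ and a known lower bound $F(x)-\Delta$ on $\min F$, where $\eta^2<\Delta\le\Lambda$. Put $v=x$, and fix

$$\mu=F(x)-\Delta/2,\qquad\alpha=\Big(\frac{\Delta}{16\Lambda}\Big)^{2/(3q+1)},\qquad\rho=\alpha^{3/2}.$$

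Repeat the following while $F(x)>\mu+\Delta/4$. Let $z=(1-\alpha)x+\alpha v$ and $D_z=\{x'\in D:|x'-z|\le\rho\}$. Let $x^+$ minimize over $D_z$ the Taylor polynomial of $F$ of degree $q$ at $z$, and let $\ell$ be the linearization of $F$ at $x^+$. The slope of $\ell$ differs from the gradient of the polynomial at $x^+$ by at most $\Lambda\rho^q$. First-order optimality of $x^+$ therefore gives

$$\ell\ge F(x^+)-2\Lambda\rho^{q+1}=F(x^+)-\alpha\Delta/8\quad\text{on }D_z.$$

If $F(x^+)\le F(x)-\alpha\Delta/8$, replace $x$ by $x^+$. This happens at most $\lceil2/\alpha\rceil$ times in the phase.

Otherwise $\ell>F(x)-\alpha\Delta/4>(1-\alpha)F(x)+\alpha\mu$ on $D_z$. Then the closed convex set

$$J=\{v'\in D:\ \ell((1-\alpha)x+\alpha v')\le(1-\alpha)F(x)+\alpha\mu\}$$

has no point within distance $\rho/\alpha=\sqrt\alpha$ of $v$. By convexity it contains $\{F\le\mu\}$. Replace $v$ by its projection on $J$. This lowers the squared distance from $v$ to every point of $\{F\le\mu\}$ by more than $\alpha$. If $J$ is empty, or if this case has occurred $\lceil1/\alpha\rceil$ times, then $\min F>\mu$. We then end the phase with the lower bound $\mu$.

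A phase thus costs $O(1/\alpha)$ calls and multiplies the gap by at most $3/4$. Summing a geometric series gives $O((\Lambda/\eta^2)^{2/(3q+1)})$ calls for each $w$. □

## 5 Complexity results

**Theorem 8** There are absolute constants $c,C>0$ such that the following holds for $n\ge p\ge2$, $B\ge2$ and $0<\varepsilon\le c/p$. The class $\mathcal F(n,p,B)$ needs

$$n\big(c\sqrt{p/\varepsilon}\,\ln B\big)^{p-1}$$

calls, and Algorithm 1 finds an $\varepsilon$-solution with at most $n(C\sqrt{p/\varepsilon}\,\ln B)^{p-1}$ first-order calls. The lower bound holds even if $f_1,\dots,f_{p-1}$ are known linear functions and, for $p=2$, $D$ is a box.

**Proof** The upper bound follows from Theorems 5 and 6, since $d\le3n$.

For the lower bound we use Theorem 3 with $m=n-r\ge n/p\ge2^{-r}n$. Put $H=\frac12\ln B$ and

$$Q=\{t\in[e^{-H},e^H]^r:\ \omega(t)\le e^H\}.$$

Consider the set of $a\in[-H/2,H/2]^r$ with $|\sum_ia_i|\le H/2$. Its volume is at least $(H/2)^r$, since each successive coordinate has an interval of length at least $H/2$ that keeps the partial sum in $[-H/2,H/2]$. Let $a^1,\dots,a^K$ be a maximal subset with mutual distances at least $5\delta$. The balls of radius $5\delta$ about these points cover the set, and the unit ball has volume at most $(5/\sqrt r)^r$. Hence

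$$K\ge\Big(\frac{H\sqrt r}{50\delta}\Big)^r\ge\Big(\frac{\sqrt{p/\varepsilon}\,\ln B}{4000}\Big)^r.$$

On a cell, $|\ln t_i|$ and $|\ln\omega(t)|$ are at most $H/2+1/50$, and $F\ge e^{-1/50}\omega$. As $H>1/3$, the cells lie in $Q$, and $F>e^{-H}$ on them.

Replace $F$ by $\max\{F,e^{-H}\}$. This keeps convexity, changes nothing on the cells, and can only increase $\phi$ elsewhere. So (E1) and (E2) remain true. After multiplication by $e^H$, all factors take values in $[1,B]$.

For small $c$ we have $\delta\sqrt r\le1/100$ and $K\ge204$. Deduction 1 then gives the lower bound $Km/204$, which has the required form. □

**Theorem 9** Fix $p\ge2$ and $q\ge0$. There are $\varepsilon_0,C>0$, depending only on $p$ and $q$, with the following property. Let $L\ge1$, $0<\varepsilon\le\varepsilon_0$ and $n\ge p$. If $q\ge2$, assume also that $n\ge C\ln(1/\varepsilon)$. Then the number of calls that $\mathcal F_q(n,p,L)$ needs, and the number that suffices for a deterministic algorithm with the oracle of Section 4.4, are both of order

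$$\varepsilon^{-(p-1)/2}\,\min\big\{n,\ (L/\varepsilon)^{2/(3q+1)}\big\}.$$

The lower bound holds even if $f_1,\dots,f_{p-1}$ are known affine functions and, for $q\le1$, $D$ is a box.

**Proof** The upper bound is the better of Theorems 6 and 7. In the lower bound, all constants depend only on $p$ and $q$. Take small constants $\beta,c_1>0$ with $(1+\beta)^{r+2}\le4/3$, and put

$$m=\big\lfloor\min\{n/p,\ c_1(L/\varepsilon)^{2/(3q+1)}\}\big\rfloor.$$

For $q\le1$ use (6) with $Q=[1,1+\beta]^r$, and for $q\ge2$ use (7). If $\varepsilon$ is small, then $m\ge1$, and a grid provides $K=\Theta(\varepsilon^{-r/2})$ admissible points $c^k$ in either case. Moreover $2/3\le F\le4/3$, so the factors $t_1,\dots,t_r,\frac32F$ take values in $[1,2]$.

Rescale $U$, and separately $Q$ or $\Pi$, to have diameter $1/2$. The total dimension is at most $n$. Indeed, $r+n/p\le n$ in the first case, and $\dim\Pi=O(\ln(1/\varepsilon))$ is at most $n/2$ in the second if $C$ is large. Fill any remaining dimensions with a cube of diameter $1/2$ on which $f$ does not depend. The region now has diameter at most 1.

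The variable $u$ equals $4\sqrt m$ times its rescaled version. In the new variables, Theorem 1(c) therefore reads

$$\|\nabla^jg_k\|=O(m^{3j/2-1}),\qquad1\le j\le q+1.\tag{14}$$

Suppose $q\le1$. The first two derivatives of $t_i$ and $\omega$ are $O(\beta)$. On a cell, $|v^k|^2$ has gradient $O(\beta/\delta)$ and Hessian $O(\beta^2/\delta^2)$. These constants do not depend on $\beta$. The derivative of $a\mapsto a_+^2$ is 2-Lipschitz, and it is bounded by 2 for $a\le1$. So (6) and (14) show that the factors have Lipschitz constant $O(\beta+\varepsilon m^{1/2})$. For $q=1$, their gradients have Lipschitz constant $O(\beta+\varepsilon m^2)$.

Suppose $q\ge2$. Near each point of $D$, at most one term of the sum in (7) is nonzero. By the chain rule and (14), the derivative of order $q+1$ of this term is a sum of boundedly many products of size $O(\prod_im^{3j_i/2-1})$, where $j_i\ge1$ and $\sum_ij_i=q+1$. Hence $\|\nabla^{q+1}F\|=O(\varepsilon m^{(3q+1)/2})$.

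In every case $\varepsilon m^{(3q+1)/2}\le c_1^{(3q+1)/2}L$. For small $\beta$ and $c_1$, the instances therefore belong to $\mathcal F_q(n,p,L)$. Deduction 1 gives the lower bound $\Omega(Km)$. □

Table 1 compares two factors with the known complexity for one factor, taking $B=2$ and $L=1$. In the last three rows $n$ is sufficiently large.

**Table 1** Order of the worst-case number of oracle calls

| Factors | One factor | Two factors |
|---|---|---|
| bounded | $n\ln(1/\varepsilon)$ | $n\,\varepsilon^{-1/2}$ |
| Lipschitz | $\varepsilon^{-2}$ | $\varepsilon^{-5/2}$ |
| Lipschitz gradient | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ |
| Lipschitz Hessian | $\varepsilon^{-2/7}$ | $\varepsilon^{-11/14}$ |

## 6 Concluding remark

These results show how far outcome space methods such as that of [24] can be improved in the oracle model.

(1) For bounded factors and fixed $p$, sharing cuts reduces the average cost of a weighted sum from $O(n\ln(1/\varepsilon))$ to $O(n)$. The resulting total is optimal up to a constant factor.

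(2) For the classes $\mathcal F_q$ in high dimension, sharing saves at most a constant factor. Minimizing the weighted sums separately is already optimal.

(3) The restriction on $n$ in Theorem 9 cannot be dropped altogether. For fixed $n$ and $L$, Taylor polynomials on a grid solve $(P)$ with $O(\varepsilon^{-n/(q+1)})$ calls. This is less than $\varepsilon^{-(p-1)/2}$ when $q$ is large.

The bounds concern worst-case oracle calls. They do not conflict with the small iteration counts reported in [24] for random linear and quadratic data. Algorithm 1 uses exact centroids, and we make no claim about its arithmetic cost.
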